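# Safe Local Fusion Needs a Triangle: Stein's Phenomenon on the Leaves of a Shrinkage Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fused and Accurate Shrinkage Tree (FAST) of Gu et al. (2023) combines trial and observational data leaf by leaf, so that confounding in one region does not disturb the estimates in another. James–Stein fusion gives up this locality, and in exchange it is *safe*: its risk never exceeds that of the trial alone. This paper determines when the two properties can coexist. In the Gaussian model for the leaf estimates, let each leaf see the data of a prescribed set of leaves. We prove that a leaf can safely use observational data if and only if it sees three leaves that all see one another. Hence fusion among touching leaves can be safe exactly when the tree splits on at least two covariates. A more general rank criterion shows that no finite forest of leafwise fused trees is safe. When each leaf sees at most $k$ leaves, the smallest share of the pooling gain that a safe rule must forgo is $(2/e)^{k/2+o(k)}$. Finally, three is the only threshold: this share can tend to zero even when no four leaves see one another.

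## 1 Introduction

A randomized trial gives unbiased but noisy estimates of heterogeneous treatment effects (HTE), while an observational study gives precise but possibly confounded ones. FAST (Gu et al., 2023) partitions the covariate space by a tree and shrinks the trial estimate towards the observational estimate within each leaf. Its authors motivate the shrinkage by the James–Stein estimator, and they stress that its local form contains the damage done by a badly confounded region. These motivations pull in opposite directions, because the James–Stein guarantee comes from sharing information across coordinates. How much must the leaves share to obtain it?

The two extreme cases are well understood. For a single estimand, no combination dominates the unbiased estimator, and the resulting trade-off has been studied by Bickel (1983), Chen et al. (2021), Oberst et al. (2022) and Armstrong et al. (2025). When every subgroup may use all the data, dominating estimators are given by Green and Strawderman (1991), Rosenman et al. (2023) and, most recently, Wang and Lin (2026). The same rules can be applied to disjoint blocks (Efron and Morris, 1973). Stein (1981) limits the influence of a few large coordinates by truncation, but his rule still reads every coordinate. Overlapping neighborhoods are familiar from wavelet shrinkage (Cai and Silverman, 2001), where the guarantees concern rates of convergence. To our knowledge, it has not been asked which overlapping neighborhoods permit domination.

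This paper answers that question, with three contributions. (i) We characterize, for arbitrary neighborhoods, variances and weights, the leaves that can borrow safely, and we extend the characterization to forests. The dimension threshold of Stein (1956) is the special case in which every leaf sees every other. (ii) We find the sharp exponential rate at which the cost of safety falls with the neighborhood size. (iii) We construct safe rules that recover almost all of the pooling gain although no four leaves see one another.

## 2 Background and motivation

### 2.1 Notations

Let $Q_1,\dots,Q_J$ be the leaves of a tree on $[-1,1]^p$, and write $[J]=\{1,\dots,J\}$. The tree is treated as fixed, as when it is grown on separate data. Let $U_j$ and $B_j$ be the trial and observational estimates of the effect $\tau_j$ in $Q_j$, and let $b_j$ be the confounding bias. We work throughout in the usual normal model for such summaries.

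**Assumption 1.** *The variables $U_j\sim\mathrm N(\tau_j,\sigma_j^2)$ and $B_j\sim \mathrm N(\tau_j+b_j,s_j^2)$, $j\in[J]$, are independent. Their variances are known and positive, and $(\tau,b)\in\mathbb R^{2J}$ is unrestricted.*

Given weights $\pi_j>0$, the risk of a rule $\hat\tau$ is $R(\hat\tau)=\sum_j\pi_j\mathbb E(\hat\tau_j-\tau_j)^2$. As in Wang and Lin (2026), the rule is called **safe** if $R(\hat\tau)\le R(U)$ for all $(\tau,b)$. We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\bar\Phi$ for the standard normal upper tail.

### 2.2 Local rules on a tree

A *neighborhood system* $N$ assigns to each leaf $j$ a set $N_j\subset[J]$ containing $j$. We say that $j$ *sees* the leaves in $N_j$. Seeing need not be symmetric. A rule is **$N$-local** if each $\hat\tau_j$ is a Borel function of $(U_l,B_l)_{l\in N_j}$. Confounding outside $N_j$ then has no effect on $\hat\tau_j$. The leaf estimator of FAST has $N_j=\{j\}$.

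A *clique* is a set of leaves that all see one another. A **triangle** is a clique of size three.

### 2.3 Shrinkage estimation

Put
$$Z_j=\frac{U_j-B_j}{(\sigma_j^2+s_j^2)^{1/2}},\qquad c_j=\frac{\sigma_j^2}{(\sigma_j^2+s_j^2)^{1/2}},\qquad a_j=\pi_jc_j^2 .$$
Then $Z\sim\mathrm N(\theta,I_J)$ with $\theta_j=-b_j(\sigma_j^2+s_j^2)^{-1/2}$. The precision-weighted pooled estimate is $U_j-c_jZ_j$, and it is independent of $Z$. We call the problem *balanced* if the $a_j$ are equal, which holds when both variances are proportional to $1/\pi_j$.

A *discrepancy rule* has the form $\hat\tau_j=U_j+c_jg_j(Z)$. By the independence just noted,
$$R(U)-R(\hat\tau)=\sum_ja_j\big\{1-\mathbb E(Z_j+g_j-\theta_j)^2\big\}.\tag{1}$$
When Stein's identity (Lemma 1) applies, this equals $\sum_ja_j\mathbb E\,G_j(g)$, where
$$G_j(g)=-2\,\partial_jg_j-g_j^2.\tag{2}$$
We will often use that $G_j(g)$ is concave in $g$.

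If $b=0$, pooling lowers the risk by $\sum_ja_j$. The share of this gain that must be given up for safety is
$$\rho(N)=\inf_g\frac{\sum_ja_j\,\mathbb E_{\theta=0}(Z_j+g_j)^2}{\sum_ja_j},$$
where the infimum is over safe $N$-local discrepancy rules. Thus $\rho=1$ means that nothing can be gained, and $\rho\approx0$ means that safety is nearly free.

**Comment** With $s_j^2$ neglected, FAST uses $g_j=-Z_j/(1+Z_j^2)$, the shrinker of Thompson (1968). Here $G_j=(2-3Z_j^2)/(1+Z_j^2)^2$, whose mean is negative for large $|\theta_j|$, so the rule is not safe. The uniform reduction in Theorem 1(i) of Gu et al. (2023) is derived from an identity for the oracle weight, which involves the unknown bias.

## 3 Methodology

We first describe two ways to build safe local rules, and then a formulation that covers ensembles. The guarantees are stated in Section 4.

### 3.1 Fusion on cliques

Take any family of cliques $C$ with $|C|\ge3$, possibly overlapping, and let $d_j$ be the number that contain $j$. Define
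$$T_C=\sum_{l\in C}\frac{d_lZ_l^2}{a_l},\qquad g_j=-\frac{Z_j}{a_j}\sum_{C\ni j}\frac{|C|-2}{T_C}.\tag{3}$$
Each leaf divides its weight equally among its cliques, each clique applies the estimator of Berger (1976), and each leaf averages the corrections it receives.

### 3.2 Fusion with a budget

A triangle can also pay for borrowing by other leaves. Apply (3) to the single clique $\{1,2,3\}$, and set $W_3=1/T_{\{1,2,3\}}$. Fix $\kappa\ge1$, and for $j=4,\dots,J$ define
$$u_j=\frac{W_{j-1}}{\kappa a_j},\qquad g_j=-\frac{u_j}{u_j+1+Z_j^2}\,Z_j,\qquad W_j=W_{j-1}+a_jG_j(g).\tag{4}$$
The budget $W_j$ is an unbiased estimate of the risk saved so far. Each leaf uses a FAST-type weight that is small enough to keep the budget positive. Spending only what has been earned is also the idea behind alpha-investing (Foster and Stine, 2008) and conservative bandits (Wu et al., 2016).

### 3.3 Ensemble fusion

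In a forest, the leaves of different trees overlap and their estimates are correlated. To cover this, let $Y\sim\mathrm N(\mu,I_d)$ with $\mu\in\mathbb R^d$, and let $M$ be a linear map from $\mathbb R^d$ to a Euclidean space $\mathcal H$. Each member $v$ of a finite set $V$ observes a subspace $E_v\subset\mathbb R^d$ and acts in a subspace $A_v\subset\mathcal H$. The baseline $MY$ is corrected by
$$g(Y)=\sum_{v\in V}g_v(P_{E_v}Y),\qquad g_v:E_v\to A_v\ \text{ Borel}.\tag{5}$$
We call $g$ safe if $\mathbb E\|MY+g(Y)-M\mu\|^2\le\mathbb E\|MY-M\mu\|^2$ for all $\mu$.

## 4 Theoretical guarantee

Assumption 1 is in force, and all proofs are in the Appendix. We begin with the two constructions.

**Proposition 1** (Safety). *(i) The rule (3) satisfies*
$$R(U)-R(\hat\tau)\ \ge\ \sum_C\frac{(|C|-2)^2}{\sum_{l\in C}d_l(1+\theta_l^2)/a_l}.$$
*(ii) The rule (4) satisfies $R(U)-R(\hat\tau)=\mathbb EW_J>0$.*

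In part (i), a large bias affects only the terms of the cliques that contain it. Both constructions start from a triangle, and our main result shows that this cannot be avoided.

**Theorem 1** (Triangle criterion). *Let $N$ be any neighborhood system and $j$ any leaf.*

*(i) If $N_j$ contains no triangle, then every safe $N$-local rule has $\hat\tau_j=U_j$ almost surely.*

*(ii) If $N_j$ contains a triangle, then some $N$-local rule has $R(\hat\tau)<R(U)$ for all $(\tau,b)$, and has $\mathbb E(\hat\tau_j-\tau_j)^2<\sigma_j^2$ when $b=0$.*

*In particular, $U$ is admissible among $N$-local rules if and only if $N$ has no triangle.*

Part (i) applies to all measurable rules, including those that are not discrepancy rules. It shows that the number of leaves seen does not decide the matter. Split the leaves into two halves, and let each leaf see itself and the entire opposite half. However large $J$ is, nothing can be gained safely. The same holds when the leaves lie on a line and each sees its two neighbors, although every interior leaf then has three coordinates to work with.

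The proof goes through a criterion for the setting of Section 3.3. For $S\subset V$, write $E_S=\bigcap_{v\in S}E_v$ and $A_S=\sum_{v\in S}A_v$.

**Theorem 2** (Rank criterion). *A safe correction of the form (5) that is not almost everywhere zero exists if and only if*
$$\dim\big(P_{E_S}M^{\top}A_S\big)\ge3\quad\text{for some nonempty }S\subset V.\tag{6}$$

In words, some group must be able to act in three directions that every one of its members observes. We next ask how much can be gained.

**Theorem 3** (Price of locality). *There is an absolute constant $C_1$ such that, for $k\ge3$, every system with $\max_j|N_j|\le k$ satisfies*
$$\rho(N)\ \ge\ (2/e)^{k/2}\exp\big(-C_1\sqrt{k\log k}\big).$$
*If the problem is balanced and the leaves can be partitioned into cliques of size $k$, then $\rho(N)\le4\,(2/e)^{k/2}$.*

The upper bound uses a classical positive-part estimator. The lower bound shows that no arrangement of overlapping or one-sided neighborhoods improves its exponent. One might now expect that a small $\rho$ requires large cliques. This is false.

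**Theorem 4** (Triangles suffice). *Let the problem be balanced.*

*(i) The system $N_j=\{1,\dots,\max(j,3)\}$ has exactly one triangle, and $\rho(N)\le C_2/J$ for an absolute constant $C_2$. The rule (4) with $\kappa=50$ achieves this bound.*

*(ii) For each $q=2^n$ there is a symmetric system $N^{(q)}$ on $q^2-1$ leaves, in which every leaf sees $q$ others and every two neighbors lie in exactly one triangle, such that $\rho(N^{(q)})\to0$ as $q\to\infty$.*

Neither system has a clique of size four. In part (i), if leaf 1 stops seeing leaf 3, then $\rho$ jumps from $\mathrm O(1/J)$ to $1$ by Theorem 1. In part (ii), each leaf sees a vanishing fraction of the leaves, so there is no common budget for all of them to consult.

## 5 Examples

### 5.1 Touching leaves

The natural geometric system lets two leaves see each other when their closures meet. We assume that all leaves have nonempty interior.

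**Corollary 1.** *Let $N$ be the system of touching leaves of an axis-aligned tree.*

*(i) A leaf whose defining splits involve $r$ distinct covariates lies in a clique of size $r+1$. A safe $N$-local rule other than $U$ exists if and only if the tree splits on at least two covariates.*

*(ii) Suppose that the problem is balanced and the leaves form a grid that cuts each of $p\ge2$ covariates into an even number of intervals. Then*
$$2^{-p}\,\bar\Phi\big(1+2^{(p+1)/2}\big)\ \le\ \rho(N)\ \le\ 4\,(2/e)^{2^{p-1}}.$$

Thus the cost of safety on a grid falls doubly exponentially in the number of covariates, uniformly in the depth of the tree.

### 5.2 Forests

Gu et al. (2023) also average many fused trees. Fix finitely many trees, and let Assumption 1 hold for the cells of their common refinement. In each leaf, let the trial and observational estimates be averages of the cell estimates with the same fixed weights, and call their difference the discrepancy of the leaf.

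**Corollary 2.** *Suppose that each leaf adds to its trial estimate a function of the discrepancies of at most two leaves. If the fused forest has risk at most that of the trial-only forest for all $(\tau,b)$, then the two forests coincide almost surely.*

**Comment** Finiteness is essential in Theorem 2. In the balanced problem, apply the FAST shrinker coordinatewise in a uniformly random orthonormal basis of $\mathbb R^J$ and average over the basis, in the spirit of cycle spinning (Coifman and Donoho, 1995). Let $x=\|z\|^2$, and let $\omega$ be uniform on the unit sphere. By symmetry, the result is
$$g(z)=-\frac{r(x)}{x}\,z,\qquad r(x)=J\,\mathbb E\frac{x\omega_1^2}{1+x\omega_1^2}.$$
Since $r$ is increasing and $0\le r\le J$, we have $\sum_jG_j=r\{2(J-2)-r\}/x+4r'\ge0$ for $J\ge4$. The average over all bases is therefore safe. By Theorem 2, no average over finitely many bases is.

## 6 Discussion

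This paper shows that local fusion can be safe exactly where a triangle is visible. For a tree on several covariates this is a mild requirement, and (3) meets it in closed form.

The results are exact for Gaussian leaf summaries with known variances on a fixed partition. They do not cover estimated variances, bootstrap resampling within leaves, or reuse of the observational sample for splitting. The constants in Theorem 4 are large, and we report no simulations. It would be useful to compute $\rho(N)$ for the partitions met in practice, and to study the bound in Proposition 1(i) as a split criterion.

# APPENDIX

## A Proof of Proposition 1

(i). For $j\in C$, let $g_j^C=-(|C|-2)d_jZ_j/(a_jT_C)$, so that $g_j=d_j^{-1}\sum_{C\ni j}g_j^C$. Lemma 1 applies because $\mathbb E\,T_C^{-1}<\infty$. Since $\sum_{j\in C}\partial_j(Z_j/T_C)=(|C|-2)/T_C$, we have
$$\sum_{j\in C}\frac{a_j}{d_j}G_j(g^C)=\frac{(|C|-2)^2}{T_C}.\tag{7}$$
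Concavity gives $\sum_ja_jG_j(g)\ge\sum_C(|C|-2)^2/T_C$. Take expectations and use $\mathbb E\,T_C^{-1}\ge1/\mathbb ET_C$.

(ii). The quantity $u=u_j$ does not depend on $z=Z_j$, so
$$G_j=\frac{u\{2(u+1)-(u+2)z^2\}}{(u+1+z^2)^2}.\tag{8}$$
For $u>0$, the inequality $(u+1+z^2)^2\ge4(u+1)z^2$ gives $G_j\ge-u/2$. By induction, $W_j\ge\{1-1/(2\kappa)\}W_{j-1}>0$. By (7), $W_J=\sum_ja_jG_j$. For $j\ge4$ we have $|g_j|\le|Z_j|$ and $|\partial_jg_j|\le1$, so Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

**Part 1 (Sufficiency).** Under (6), choose a three-dimensional subspace $H\subset P_{E_S}M^\top A_S$ and a linear map $T:H\to A_S$ with $P_{E_S}M^\top T=\mathrm{id}_H$. Put $x=P_Hy$ and $g(y)=-\varepsilon Tx/\|x\|^2$. This has the form (5), because $H\subset E_v$ for $v\in S$, and $T$ is a sum of linear maps into the $A_v$, $v\in S$.

Since $g$ depends only on $x$, we have $\operatorname{div}(M^\top g)=\operatorname{div}(P_HM^\top g)=-\varepsilon/\|x\|^2$. By Stein's identity, the risk changes by at most $(\varepsilon^2\|T\|^2-2\varepsilon)\,\mathbb E\|P_HY\|^{-2}$. This is negative for small $\varepsilon>0$.

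**Part 2 (Necessity).** Assume that (6) fails. Let $\mathcal F$ be the class of smooth maps $f:\mathbb R^d\to\mathcal H$ that are bounded together with each of their derivatives, and that satisfy
$$2\operatorname{div}(M^\top f)+\|f\|^2\le0,\tag{9}$$
$$\Big(\prod_{v\notin S}\partial_{t_v}\Big)P_{A_S^\perp}f=0\quad\text{for all }S\subset V\text{ and all }t_v\in E_v^\perp.\tag{10}$$
Here $A_\emptyset=\{0\}$, and $\partial_t$ is the derivative in direction $t$. We show that $\mathcal F=\{0\}$.

The use of (9) follows Stein's (1956) proof of admissibility in two dimensions. The averaging in Step 2 is of Hunt–Stein type, and (10) is the usual way to recognize sums of ridge functions (Diaconis and Shahshahani, 1984).

*Step 1 (Reduction to $\mathcal F$).* Let $g$ be safe, let $\xi\sim\mathrm N(0,I_d)$, and put $f(\mu)=\mathbb Eg(\mu+\xi)$. The triangle inequality gives $\mathbb E\|g(\mu+\xi)\|^2\le4\mathbb E\|M\xi\|^2$. Each derivative of $f$ is the expectation of $g(\mu+\xi)$ times a Hermite polynomial in $\xi$, and is therefore bounded. In particular $\mathbb E\langle M\xi,g(\mu+\xi)\rangle=\operatorname{div}(M^\top f)(\mu)$, so safety reads
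$$2\operatorname{div}(M^\top f)(\mu)+\mathbb E\|g(\mu+\xi)\|^2\le0.\tag{11}$$
Jensen's inequality gives (9).

Differencing with step $\varepsilon t_v$ annihilates the $v$-th term of (5). Hence the product of these difference operators over $v\notin S$ annihilates $P_{A_S^\perp}g$, and so also $P_{A_S^\perp}f$. Dividing by $\varepsilon^{|V\setminus S|}$ and letting $\varepsilon\to0$ gives (10). Thus $f\in\mathcal F$. If $f=0$, then (11) forces $g=0$ almost everywhere.

*Step 2 (A minimal counterexample).* Suppose that $\mathcal F\ne\{0\}$. Choose a nonzero $f\in\mathcal F$ and a subspace $L$ with $f=f\circ P_L$, making $\dim L$ as small as possible. For a nonzero $t\in L$, put
$$f_r=\frac1r\int_0^rf(\cdot+st)\,ds.$$
By convexity $f_r\in\mathcal F$. It obeys the same derivative bounds as $f$, and $\partial_tf_r=\mathrm O(1/r)$. By the Arzelà–Ascoli theorem, along some sequence $r\to\infty$ the maps $f_r$ and all their derivatives converge locally uniformly. The limit lies in $\mathcal F$ and depends only on the projection onto $L\cap t^\perp$. By minimality, it is zero.

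This gives a cancellation rule. Let $D$ be a linear differential operator with constant matrix coefficients. If $\partial_tDf=0$, then $Df=Df_r$ for every $r$. Passing to the limit,
$$\partial_tDf=0\ \text{ for some nonzero }t\in L\quad\Longrightarrow\quad Df=0.\tag{12}$$

*Step 3 (Only members that observe all of $L$ act).* Let $S=\{v:L\subset E_v\}$. For $v\notin S$ we have $E_v^\perp\not\subset L^\perp$, so there is $t_v\in E_v^\perp$ with $P_Lt_v\ne0$. On $f$ and its derivatives, $\partial_{t_v}$ acts as $\partial_{P_Lt_v}$. Rule (12) therefore removes the derivatives in (10) one at a time, leaving $P_{A_S^\perp}f=0$. Thus $f$ takes values in $A_S$, and in particular $S\neq\emptyset$.

*Step 4 (At most two dimensions remain).* Let $H=P_LM^\top A_S$. Since $P_L=P_LP_{E_S}$ and (6) fails, $\dim H\le2$. The field $w=P_LM^\top f$ takes values in $H$, and $\operatorname{div}(M^\top f)$ equals the divergence of $w$ along $H$. If $H=\{0\}$, then (9) gives $f=0$.

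Otherwise fix an affine space $\mu+H$ and a compactly supported Lipschitz function $\eta$ on it. Multiplying (9) by $\eta^2$ and integrating by parts gives $\int\eta^2\|f\|^2\le4\int\eta\langle\nabla\eta,w\rangle$. By the Cauchy–Schwarz inequality,
$$\int\eta^2\|f\|^2\le16\|M\|^2\int\|\nabla\eta\|^2.$$
In dimension one take $\eta(x)=(1-|x|/r)_+$, and in dimension two take $\eta(x)=\min\{1,(1-\log\|x\|/\log r)_+\}$. The last integral is then $2/r$ or $2\pi/\log r$, while $\eta\uparrow1$ as $r\to\infty$. Hence $f$ vanishes on every $\mu+H$, a contradiction. ∎

## C Proof of Theorem 1

(i). Take $Y=(U_l/\sigma_l,B_l/s_l)_{l\in[J]}$ and $MY=(\sqrt{\pi_l}\,U_l)_{l\in[J]}$. Let $A_l$ be the $l$-th coordinate axis. For a safe local rule, put $f_l(\mu)=\sqrt{\pi_l}\,\mathbb E_\mu(\hat\tau_l-U_l)$. By Step 1 of Appendix B, $f$ and its derivatives are bounded and $f$ satisfies (9). Each $f_l$ depends only on the coordinates of the leaves in $N_l$.

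Average $f$ over translations by a cube of side $r$ in the coordinates of the leaves outside $N_j$, and take a subsequential limit $\tilde f$ as in Step 2. Then $\tilde f$ satisfies (9), and $\tilde f_j=f_j$. Each $\tilde f_l$ depends only on the coordinates of the leaves in $N_l\cap N_j$. Let $E_l$ be the span of those coordinates, so that $\tilde f$ belongs to the corresponding class $\mathcal F$.

For nonempty $S$, the space $P_{E_S}M^\top A_S$ is spanned by the trial coordinates of the leaves in $S\cap N_j\cap\bigcap_{l\in S}N_l$. This set is a clique inside $N_j$, so it has at most two elements. Thus (6) fails and $\tilde f=0$. Hence $f_j=0$, and completeness of the normal family gives $\hat\tau_j=U_j$ almost surely.

(ii). Let $C\subset N_j$ be a triangle. If $j\in C$, apply (3) to $C$. Otherwise label $C$ as $\{1,2,3\}$ and $j$ as $4$, and apply (4) to these four leaves only. In both cases the rule is $N$-local, its gain is positive by Proposition 1, and $Z_jg_j<0$ almost surely. For $0<\varepsilon\le1$, the rule $\varepsilon g$ also has positive gain, by concavity. For small $\varepsilon$,
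$$\mathbb E_0(Z_j+\varepsilon g_j)^2=1+2\varepsilon\,\mathbb E_0Z_jg_j+\varepsilon^2\,\mathbb E_0g_j^2<1.\qquad∎$$

## D Proof of Theorem 3

**Part 1 (Lower bound).** Let $g$ be safe. Regard $\delta_j=Z_j+g_j$ as a function of $x\in\mathbb R^k$ with $x_1=Z_j$, adding unused arguments if $|N_j|<k$. Let $\mathbb E^{(v)}$ denote expectation when $x\sim\mathrm N(0,vI_k)$ and, independently, $j$ is drawn with probability proportional to $a_j$. We must bound $\mathbb E^{(1)}\delta_j^2$ from below.

Put $\alpha=1+3/k$ and $v=1+\alpha\le3$, and integrate (1) over $\theta\sim\mathrm N(0,\alpha I_J)$. Given $Z$, the variable $\theta_j$ has mean $\alpha Z_j/v$ and variance $\alpha/v$. Safety therefore implies
$$\mathbb E^{(v)}(\delta_j-\alpha x_1/v)^2\le1-\alpha/v=1/v.$$

Let $t=k+2+2\sqrt{(k+2)\log k}+2\log k$ and $\Omega=\{\|x\|^2\le vt\}$. By symmetry and Lemma 3,
$$\mathbb E^{(v)}x_1^2\mathbf 1_\Omega=v\,\mathbb P(\chi^2_{k+2}\le t)\ge v(1-1/k).$$
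The triangle inequality in $L^2$ now gives
$$\big(\mathbb E^{(v)}\delta_j^2\mathbf 1_\Omega\big)^{1/2}\ge\frac{\alpha(1-1/k)-1}{\sqrt v}\ge\frac1{\sqrt3\,k}.$$
On $\Omega$, the density of $\mathrm N(0,I_k)$ with respect to $\mathrm N(0,vI_k)$ is $v^{k/2}e^{-\alpha\|x\|^2/(2v)}\ge2^{k/2}e^{-\alpha t/2}$. Hence
$$\mathbb E^{(1)}\delta_j^2\ge\frac{2^{k/2}e^{-\alpha t/2}}{3k^2}.$$
The claim follows because $\alpha t=k+\mathrm O(\sqrt{k\log k})$.

**Part 2 (Upper bound).** On each clique use $\delta=(1-c/\|z\|^2)_+z$ with $c=2(k-2)$. Without the positive part, $\sum_jG_j=0$, so the rule is safe by Lemma 2. We use $y_+^2\le64e^{-2}e^{y/4}$ and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. At $\theta=0$ they give
$$\frac{\mathbb E\|\delta\|^2}{k}\le\frac{\mathbb E(\chi_k^2-c)_+^2}{kc}\le\frac{32}{e\,k(k-2)}\Big(\frac2e\Big)^{k/2}\le4\Big(\frac2e\Big)^{k/2}.\qquad∎$$

## E Proof of Theorem 4

We may rescale so that $a_j=1$.

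**(i).** Two leaves $j<l$ see each other only if $l\le3$, so there is exactly one triangle. The rule (4) is local, and it is safe by Proposition 1.

Let $\theta=0$ and $j\ge4$, and condition on $Z_1,\dots,Z_{j-1}$. Write $u=u_j$, $W=W_{j-1}=\kappa u$ and $w=u/(u+1+Z_j^2)$. Lemma 1 gives
$$\mathbb EG_j=\mathbb EZ_j^2w(2-w)\ge\mathbb EZ_j^2w\ge\frac u{u+4}.$$
The last step is Jensen's inequality for the normal law weighted by $z^2$, under which $Z_j^2$ has mean $3$. From (8),
$$-\frac{u\,(Z_j^2-1)_+}{u+2}\le G_j\le\frac{2u}{u+1},\qquad\text{so}\qquad\mathbb EG_j^2\le\frac{6u^2}{(u+1)^2}\le\frac{24u^2}{u+4}.$$
Since $W+G_j\ge(\kappa-\tfrac12)u\ge48u$,
$$\mathbb E\frac1{W+G_j}-\frac1W=\frac1{W^2}\Big(\mathbb E\frac{G_j^2}{W+G_j}-\mathbb EG_j\Big)\le-\frac1{2\kappa^2u(u+4)}\le-\frac1{4\kappa^2(u+1)^2}.$$

Now take full expectations and sum over $j$. As $\mathbb EW_3^{-1}=3$, we obtain $\sum_{j\ge4}\mathbb E(u_j+1)^{-2}\le12\kappa^2$. Moreover,
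$$\mathbb E(Z_j+g_j)^2\le\mathbb E\{Z_j^2(1+Z_j^2)^2\}\,\mathbb E(u_j+1)^{-2}=22\,\mathbb E(u_j+1)^{-2}.$$
The first three leaves contribute at most $3$ in total. Hence $\rho(N)\le(3+264\kappa^2)/J$.

**(ii).** We construct an efficient rule whose loss is small, and then insure that loss using the triangles. All rules below are local and bounded, and each component is uniformly Lipschitz in its own coordinate, so Lemma 1 applies.

For a vector $f$ indexed by the leaves, write $\langle f\rangle=J^{-1}\sum_jf_j$ and $\|f\|_2=\langle f^2\rangle^{1/2}$. Put $\mathcal G(g)=J^{-1}\sum_jG_j(g)$. Inequalities for $\mathcal G$ hold at almost every data point $z$.

*Step 1 (The graph).* We use a variant of the polarity graph of Erdős et al. (1966). Index the leaves by $\mathbb F_q^2\setminus\{0\}$, and join $x$ and $y$ when $x_1y_2+x_2y_1=1$. In characteristic two this graph has no loops, and it is $q$-regular. Linearly independent vectors have exactly one common neighbor, and distinct parallel vectors have none. Adjacent vectors are independent, so each edge lies in exactly one triangle.

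The square of the adjacency matrix is therefore $qI+\mathbf 1\mathbf 1^\top-D$. Here $D$ is block diagonal with all-ones blocks, and hence positive semidefinite. If $(Pf)_j$ denotes the average of $f$ over the $q$ neighbors of $j$, it follows that
$$\|Pf-\langle f\rangle\|_2\le\lambda\|f\|_2,\qquad\lambda=q^{-1/2}.\tag{13}$$

*Step 2 (An efficient rule).* Fix $\varepsilon\in(0,1/2)$ and let $\xi\sim\mathrm N(0,1)$. Choose $\ell$ and a smooth $h$ supported in $[-\ell,\ell]$ such that $\mathbb E(\xi+h(\xi))^2<\varepsilon$ and $\mathbb P(|\xi|\le\ell)>7/8$. Let $\gamma=-2h'-h^2$ and $\Gamma=\max(1,\sup|\gamma|)$. Then $\mathbb E\gamma(\xi)>1-\varepsilon$.

Write $\gamma_j=\gamma(z_j)$ and $\chi_j=\mathbf 1\{|z_j|\le\ell\}$. With $[\cdot]_0^1$ denoting truncation to $[0,1]$, define
$$\psi(x,y)=[2x]_0^1\,[8y-6]_0^1,\qquad\alpha_j=\psi\big((P\gamma)_j,(P\chi)_j\big),\qquad g^{(1)}_j=\alpha_jh(z_j).$$
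Since $\alpha_j\in[0,1]$ does not depend on $z_j$, we have $G_j(g^{(1)})\ge\alpha_j\gamma_j$.

We bound the loss in two ways. First, the constant $\bar\alpha=\psi(\langle\gamma\rangle,\langle\chi\rangle)$ satisfies $\bar\alpha\langle\gamma\rangle\ge0$, and (13) gives $\|\alpha-\bar\alpha\|_2\le10\Gamma\lambda$. Thus $\langle\alpha\gamma\rangle\ge-10\Gamma^2\lambda$. Second, $\alpha_j\gamma_j$ vanishes outside
$$K=\{j:\chi_j=1,\ (P\chi)_j\ge3/4\}.$$
Together these give
$$\mathcal G(g^{(1)})\ge-10\Gamma^2\nu,\qquad\nu=\min(\lambda,|K|/J).\tag{14}$$
At $\theta=0$, the law of large numbers gives $\mathbb E\alpha_j\to1$ as $q\to\infty$. Since $\alpha_j$ and $\gamma_j$ are independent,
$$\liminf_{q\to\infty}\mathbb E_0\,\mathcal G(g^{(1)})\ge1-\varepsilon.\tag{15}$$

*Step 3 (A surplus from the triangles).* For $r\ge\max(\ell,2)$ and $y\in\mathbb R^3$, let
$$F(y)=\int_{-3r}^{3r}\{1+(y_1-t)^2+y_2^2+y_3^2\}^{-1/2}\,dt.$$
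Then $F\le2\log(6r+1)$. Since $\Delta(1+\|y\|^2)^{-1/2}=-3(1+\|y\|^2)^{-5/2}$, we have $\Delta F\le0$ everywhere. On the box $|y_1|\le2r$, $|y_2|,|y_3|\le\ell$, the range $|t-y_1|\le1$ alone gives $-\Delta F\ge6(2+2\ell^2)^{-5/2}$. For the field $\nabla\log F$, the three terms (2) sum to
$$-2\Delta F/F+\|\nabla F\|^2/F^2.$$
This is nonnegative everywhere. On the box it is at least $3c/\log r$, where $c>0$ depends only on $\ell$.

Each ordered triangle $(i,j,l)$ proposes the three components of $\nabla\log F(z_i,z_j,z_l)$ to its members. Let $g_i^{(2)}$ be the average of the $3q$ proposals that $i$ receives. Put
$$\beta_i=q^{-1}\#\{(j,l):(i,j,l)\text{ is a triangle},\ \chi_j=\chi_l=1\},\qquad\chi_i'=\mathbf 1\{|z_i|\le2r\}.$$
By concavity,
$$\mathcal G(g^{(2)})\ge\frac{c}{\log r}\langle\beta\chi'\rangle.\tag{16}$$

*Step 4 (Amplifying the surplus).* Let $h_r$ be the odd continuous function that equals $-z$ on $[0,\ell]$, is linear on $[\ell,\ell+r]$, and vanishes beyond $\ell+r$. Put
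$$t_i=\sqrt r\,\min(\beta_i,r^{-2}),\qquad g_i^{(3)}=t_ih_r(z_i).$$
The factor $t_i$ does not depend on $z_i$, and $t_i\le\min(\sqrt r\beta_i,1/r)$. Hence
$$G_i(g^{(3)})\ge2t_i\chi_i-\Big(\frac{2\ell t_i}{r}+\ell^2t_i^2\Big)\chi_i'\ge2t_i\chi_i-\frac{2\ell+\ell^2}{\sqrt r}\,\beta_i\chi_i'.$$
Fix $r$, independently of $q$, so large that $(2\ell+\ell^2)/\sqrt r\le c/\log r$ and $\varepsilon\sqrt r\ge80\Gamma^2$. By (16) and concavity, $g^{(4)}=(g^{(2)}+g^{(3)})/2$ satisfies
$$\mathcal G(g^{(4)})\ge\langle t\chi\rangle=\sqrt r\,\big\langle\min(\beta\chi,r^{-2})\big\rangle.\tag{17}$$

*Step 5 (The surplus covers the loss).* Let $q$ be so large that $8\lambda r^2\le1$. Since $\lambda J\ge1$, we can choose $K'\subset K$ with density $\nu'=|K'|/J\in[\nu/2,\nu]$. Put
$$x_i=q^{-1}\#\{(j,l):(i,j,l)\text{ is a triangle},\ j\in K',\ \chi_i=\chi_l=1\}.$$
Then $x_i\le\beta_i\chi_i$ and $x_i\le(P\mathbf 1_{K'})_i$. The second inequality and (13) give $\langle x^2\rangle\le\nu'^2+\lambda^2\nu'\le2\lambda\nu'$.

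The triangles at a leaf $j\in K'$ split its $q$ neighbors into pairs, and at most $q/4$ of these neighbors have $\chi=0$. So at least $q/2$ of them belong to pairs with $\chi=1$ at both ends. It follows that $\langle x\rangle\ge\nu'/2$. Using $\min(x,r^{-2})\ge x-r^2x^2$ in (17), we obtain
$$\mathcal G(g^{(4)})\ge\sqrt r\,\nu'\big(\tfrac12-2\lambda r^2\big)\ge\frac{\sqrt r\,\nu}{8}\ge\frac{10\Gamma^2\nu}{\varepsilon}.$$

By (14) and concavity, $g=(1-\varepsilon)g^{(1)}+\varepsilon g^{(4)}$ has $\mathcal G(g)\ge0$, so it is safe. Also $\mathcal G(g)\ge(1-\varepsilon)\mathcal G(g^{(1)})$, so (15) gives $\limsup_q\rho(N^{(q)})\le1-(1-\varepsilon)^2$. As $\varepsilon$ was arbitrary, the proof is complete. ∎

## F Proofs of the corollaries

**Corollary 1(i).** Suppose that the splits defining a leaf $Q$ involve covariates $1,\dots,r$. Choose a point $x$ as follows. For $i\le r$, let $x_i$ be an endpoint in $(-1,1)$ of the $i$-th side of $Q$. For $i>r$, let $x_i=0$. Each of the $2^p$ sufficiently small open cubes with a corner at $x$ lies in a single leaf. Let $O$ be one that lies in $Q$.

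For $i\le r$, reflecting $O$ about $x$ in coordinate $i$ gives a cube in some leaf $Q^{(i)}\ne Q$. These $r$ leaves are distinct, since a product set that contains two of the reflected cubes also contains $O$. The closures of $Q,Q^{(1)},\dots,Q^{(r)}$ all contain $x$, so these leaves form a clique.

If the tree uses two covariates, then some leaf has $r\ge2$, and there is a triangle. If it uses at most one, the touching graph is a path. Theorem 1 now gives the claim.

**Corollary 1(ii).** The grid splits into $2\times\dots\times2$ blocks, which are cliques, so Theorem 3 gives the upper bound.

For the lower bound, let $I$ be the set of the $J/2^p$ cells whose grid indices are all even. No two of them touch. Put $t=1+2^{(p+1)/2}$ and $\theta=t\mathbf 1_I$. Let $j$ be uniform on $I$, and let $\delta_j=Z_j+g_j$ for a safe local $g$. By (1), $\mathbb E_\theta(\delta_j-t)^2\le2^p$, so Markov's inequality gives $\mathbb P_\theta(\delta_j>1)\ge1/2$.

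The law of the data visible to $j$ differs from its law at $\theta=0$ only by the shift $t$ in $Z_j$. The Neyman–Pearson lemma then gives $\mathbb P_0(\delta_j>1)\ge\bar\Phi(t)$. Hence $\rho(N)\ge2^{-p}\bar\Phi(t)$. ∎

**Corollary 2.** The trial-only forest is $\Lambda U$ for a fixed matrix $\Lambda$. The fused forest is $\Lambda U+g$, where $g$ is a function of $U-B$. The joint law of $\Lambda(U-\tau)$ and $g$ depends only on $b$. The assumed inequality at $\tau=0$ therefore gives, in the $\pi$-weighted norm,
$$\mathbb E\|\Lambda U+g-\Lambda\tau\|^2\le\mathbb E\|\Lambda U-\Lambda\tau\|^2\quad\text{for all }(\tau,b).$$
After standardizing $(U,B)$, this says that $g$ is a safe correction of the form (5) with every $\dim E_v\le2$. Condition (6) fails, so $g=0$ almost everywhere. ∎

## G Supporting lemmas

**Lemma 1** (Stein, 1981). *Let $Z\sim\mathrm N(\theta,I)$. Suppose that $g_j$ is locally absolutely continuous in $z_j$ for almost all values of the other coordinates, and that $\mathbb E|\partial_jg_j|+\mathbb Eg_j^2<\infty$. Then $\mathbb E(Z_j-\theta_j)g_j=\mathbb E\partial_jg_j$, and hence $\mathbb E(Z_j+g_j-\theta_j)^2=1-\mathbb EG_j(g)$.*

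**Lemma 2** (Baranchik, 1964). *For $Z\sim\mathrm N(\theta,I_k)$, $k\ge3$ and $c>0$, the squared-error risk of $(1-c/\|Z\|^2)_+Z$ is at most that of $(1-c/\|Z\|^2)Z$ at every $\theta$.*

**Lemma 3** (Laurent and Massart, 2000). *For $x>0$, $\mathbb P(\chi_n^2\ge n+2\sqrt{nx}+2x)\le e^{-x}$.*
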